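\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\THETABODY}{\textup{TH}}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[Approximate Convergence of Theta Bodies]{Approximate Convergence of Theta Bodies for the Triangle Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many steps of the theta body hierarchy are needed to approximate the triangle cover number of an $n$-vertex graph better than linear programming does. We show that the integrality gap stays above $2-\eps$ for $n^2\exp(-O(\sqrt{\log n}))$ steps, and that for the triangle free problem it stays above $3/2-\eps$ for as long. Both constants are best possible. We also prove that both gaps fall to $1+\eps$ within $o(n^2)$ steps. The two bounds come from Behrend's construction and from the triangle removal lemma.
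\end{abstract}

\maketitle

\section{Introduction}

A hierarchy of convex relaxations trades running time for accuracy. Its first levels are cheap and its last level is exact, and one would like to know where in between the accuracy is gained. In this paper we study this for the {\em theta bodies} of Gouveia, Parrilo and Thomas \cite{gpt}, applied to the triangle cover problem.

Let $G$ be a graph with $n$ vertices and $m$ edges. A {\em triangle cover} is a set of edges meeting every triangle, and $\tau(G)$ is the least size of one. The complements of triangle covers are the triangle free sets, so the largest triangle free set has $m-\tau(G)$ edges. The convex hull $P_3(G)$ of the triangle free sets is contained in a decreasing sequence of semidefinite relaxations $\THETABODY_k(I_G)$, which give the lower bounds
$$\tau_k(G)=\min\Big\{\sum_e(1-x_e): x\in \THETABODY_k(I_G)\Big\}\le\tau(G).$$

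Gouveia and Pfeiffer \cite{gp} studied these relaxations as a case of the $K_i$-cover problem. They showed that $\THETABODY_k(I_{K_n})\ne P_3(K_n)$ for $k<(n-2)/4$. They also deduced $\tau(G)\le2\tau_2(G)$ from Krivelevich's inequality $\tau(G)\le 2\tau^*(G)$ for the linear relaxation $\tau^*$ \cite{krivelevich}. Every graph has a cut containing at least half of its edges, so for $k\ge2$ we have
\begin{equation}\label{known}
\tau\le 2\tau_k,\qquad \tau\le m/2,\qquad\text{and hence}\qquad m-\tau_k\le\tfrac32(m-\tau).
\end{equation}

These guarantees make no use of semidefinite programming, and it is natural to ask at which level they begin to improve. For fixed $1<\gamma<2$, let $k_\gamma(n)$ be the least $k$ such that $\tau(G)\le\gamma\tau_k(G)$ for all graphs on $n$ vertices. We prove that, whatever the value of $\gamma$,
$$k_\gamma(n)\ge n^2\exp\big(-O(\sqrt{\log n})\big)\qquad\text{and}\qquad k_\gamma(n)=o(n^2).$$
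The same holds for the triangle free problem when $1<\gamma<3/2$. Thus the worst case ratio does not improve for $n^{2-o(1)}$ steps, in a problem with at most $\binom n2$ variables, and it then falls to $1$ before the number of steps is quadratic. This is the behavior found by Ruzsa and Szemer\'edi \cite{rs} in the $(6,3)$-problem. The lower bound comes from graphs with $\tau\approx m/2$ and $\tau_k\approx m/4$, on which all of \eqref{known} is nearly tight.

For the linear relaxation such examples are known. Kortsarz, Langberg and Nutov \cite{kln}, to whom the ratio $3/2$ in \eqref{known} is due, showed that $\tau/\tau^*$ can approach $2$. Baron and Kahn \cite{bk} found graphs with $\tau\approx m/2$ and $\tau^*\approx m/4$. For stronger relaxations, the closest earlier results come from vertex cover, which becomes triangle cover when a new vertex is joined to a triangle free graph \cite{kln}. Vertex cover has Lasserre gaps of $7/6-\eps$ for linearly many steps \cite{schoenebeck} and $1.36$ for polynomially many \cite{tulsiani}. A recent preprint \cite{openai} proves that it is NP-hard to approximate within any factor below $2$, which makes $k_\gamma(n)$ unbounded if $\mathrm{P}\ne\mathrm{NP}$. However, the graphs obtained from vertex cover have $\tau<n$, so they have no gap at all after $3n$ steps (Lemma \ref{tree}). Our results use no complexity assumption and no hardness theorem.

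The paper is organized as follows. Section 2 collects what we need about theta bodies. In Section 3 we construct the graphs giving the lower bound, and in Section 4 we prove the upper bound. Section 5 discusses what remains open.

\section{Theta bodies}

We refer to \cite{gpt} and \cite{gp} for background. Let $E$ be the edge set of $G$, let $T_G\subseteq\{0,1\}^E$ consist of the characteristic vectors of triangle free sets, and let $I_G$ be its vanishing ideal. A polynomial is {\em $k$-sos} if it agrees on $T_G$ with a sum of squares of polynomials of degree at most $k$. The body $\THETABODY_k(I_G)$ is the set of points of $\RR^E$ at which every $k$-sos polynomial of degree at most one is nonnegative. It lies in $[0,1]^E$ for $k\ge1$.

Our first lemma will be used to round points of a theta body.

\begin{lemma}\label{local}
Let $x\in\THETABODY_k(I_G)$. For every set $F$ of at most $k$ edges there is a probability distribution on the triangle free subsets of $F$, in which each $e\in F$ appears with probability $x_e$. These distributions can be chosen consistent under restriction.
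\end{lemma}
\begin{proof}
By the moment description \cite[Proposition 2.3]{gp}, there is a linear functional on the polynomials of degree at most $2k$ mod $I_G$ which sends $1$ to $1$, sends the variables to the coordinates of $x$, and is nonnegative on squares of polynomials of degree at most $k$. The indicator of a $0/1$ pattern on $F$ is an idempotent of degree at most $k$. Take its value under the functional as the probability of the pattern.
\end{proof}

The second lemma will be used to produce points. Let $U$ be a finite set. A function on $\FF_q^U$ has {\em degree at most $s$} if it is a sum of functions depending on at most $s$ coordinates each. A {\em pseudo-expectation of level $s$} is a linear functional $\PE$ on the real functions on $\FF_q^U$ such that $\PE1=1$, and $\PE g^2\ge0$ whenever $g$ has degree at most $s$.

\begin{lemma}\label{push}
Let $\chi:\FF_q^U\to T_G$ be a map each of whose entries $\chi_e$ depends on at most $R$ coordinates. If $\PE$ is a pseudo-expectation of level $kR$, then $\PE\chi\in\THETABODY_k(I_G)$.
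\end{lemma}
\begin{proof}
Suppose $f$ has degree at most one and $f=\sum g_j^2$ on $T_G$, with $\deg g_j\le k$. Each $g_j\circ\chi$ has degree at most $kR$, so $f(\PE\chi)=\PE(f\circ\chi)=\sum\PE(g_j\circ\chi)^2\ge0$.
\end{proof}

We write $[t]=\{1,\ldots,t\}$ and $z_+=\max(z,0)$. Expectations over finite sets are uniform unless stated otherwise.

\section{A lower bound on approximate convergence}

In this section we prove our main result.

\begin{theorem}\label{lower}
For every $\eps>0$ there is a constant $C$ such that, for all large $n$, some graph $G$ with $n$ vertices and $m>0$ edges satisfies
$$\tau(G)\ge\big(\tfrac12-\eps\big)m\qquad\text{and}\qquad\tau_k(G)\le\big(\tfrac14+\eps\big)m$$
for all $k\le n^2\exp(-C\sqrt{\log n})$.
\end{theorem}

There are three steps. We first build a system of constraints which is far from satisfiable, but appears satisfiable to a pseudo-expectation. To reach a nearly quadratic level, its variables must sit on pairs of points and its constraints on cliques. Next we give a way of turning a multigraph with some marked triangles into a simple graph in which only the marked triangles survive. Finally we encode the system by marked triangles.

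\subsection{A system of constraints}

Fix integers $t\ge3$ and $r\ge1$, and primes $p>t$ and $q$. The elements of $[t]\times\FF_p$ are called {\em sites}. A {\em system} has a set $U$ of variables, with values in $\FF_q$, and a set $V$ of constraints. Each variable lies over a pair of sites. Each constraint $v$ contains $t$ sites $v_1,\ldots,v_t$, where $v_i\in\{i\}\times\FF_p$. For every pair $ij\subset[t]$, it involves a set $U_{ij}(v)$ of $r$ variables lying over $\{v_i,v_j\}$. The union $U(v)$ of these sets has size $R=r\binom t2$, and $v$ is specified by a set $\Sigma_v\subseteq\FF_q^{U(v)}$ of allowed assignments.

Consider a family of sets, each of size at least three, with repetitions allowed. Call a coloring of the family {\em clean} if, whenever $a,b,c$ are distinct and three members of one color contain $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$ respectively, these are the same member. In a clean coloring, different members of one color share at most one element.

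\begin{proposition}\label{system}
For every $0<\eta<1$ there are $t\ge1/\eta$, $r$, $q$ and $D$ such that, for every large prime $p$, some system has the following properties.
\begin{enumerate}
\item Each variable is in exactly $D$ constraints, and $|\Sigma_v|=q^{R/D}$ for all $v$.
\item The constraints, as sets of sites, have a clean coloring in which the number of colors is $\exp(O(\sqrt{\log p}))$.
\item For any $\sigma\in\FF_q^U$ and any choice of $\alpha_v\in\Sigma_v$, at most an $\eta$ fraction of the pairs $(v,u)$ with $u\in U(v)$ have $\alpha_v(u)=\sigma(u)$.
\item Some pseudo-expectation of level $p^2/(16D)$ has $\PE\,\one[\sigma|_{U(v)}\in\Sigma_v]=1$ for every $v$.
\end{enumerate}
\end{proposition}

The expansion argument below is modeled on the zig-zag product \cite{rvw}. The coloring is Behrend's construction \cite{behrend}, used as in \cite{rs} and \cite{cfl}. The derivation of (d) from expansion is that of Grigoriev \cite{grigoriev}, Schoenebeck \cite{schoenebeck} and Tulsiani \cite{tulsiani}. Hard systems with variables on the edges of a complex appear in \cite{dfht}.

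\begin{proof}
Put $D=\lceil4/\eta\rceil$, $\lambda=1/(6D^2)$ and $t=24D^2$. Write $\omega_p(a)=\exp(2\pi\sqrt{-1}\,a/p)$. By Hoeffding's inequality and a union bound, as in \cite{ar}, there are a square $M=O(\log p)$ and points $y_1,\ldots,y_M\in\FF_p^t$ with
\begin{equation}\label{bias}
|\EE_{z\in[M]}\,\omega_p(\xi\cdot y_z)|\le\lambda\qquad\text{for all nonzero }\xi\in\FF_p^t.
\end{equation}
Take a $\Delta$-regular multigraph on $[M]$ whose normalized adjacency matrix $A$ satisfies $\|A-J\|\le\lambda$, where all entries of $J$ are $1/M$. Using a power of the expander of \cite{gg}, we may assume that $\Delta$ depends only on $\lambda$.

Let $\Lambda=\{(a+iw)_{i\in[t]}:a,w\in\FF_p\}$ be the space of lines, and let
$$Z=\{(z,x):z\in[M],\ x\in y_z+\Lambda\}.$$
For each pair $ij$, the map $(z,x)\mapsto(z,x_i,x_j)$ is a bijection from $Z$ to $[M]\times\FF_p^2$. The constraints are the triples $(c,z,x)\in[D]\times Z$, with sites $(i,x_i)$. Over each pair of sites $(i,a),(j,b)$ with $i\ne j$, place one variable for each walk $(z_1,\ldots,z_D)$ in the expander, counting walks with multiplicity. This variable is in the constraint $(c,z,x)$ when $(z,x_i,x_j)=(z_c,a,b)$. So $r=\Delta^{D-1}$, and each variable is in exactly one constraint for each $c$.

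\medskip\noindent{\em The coloring.}
Write each $w\in\{0,\ldots,p-1\}$ with $l=\lceil\sqrt{\log p}\,\rceil$ digits $w_\nu$ in base $B=\lceil p^{1/l}\rceil$. The {\em type} of $w$ records $\lfloor tw/p\rfloor$, all the numbers $\lfloor tw_\nu/B\rfloor$, and $\sum w_\nu^2$. There are at most $t^{l+1}lB^2=\exp(O(\sqrt{\log p}))$ types. Color $(c,z,x)$ by $c$, $z$ and the type of the slope of the line $x-y_z$.

Suppose that three constraints of one color contain the three pairs of a triple of sites. These sites have distinct first coordinates $i<j<h$, and the slopes $w,w',w''$ used on $ij$, $jh$, $ih$ satisfy
$$(j-i)(w-w'')+(h-j)(w'-w'')\equiv0\pmod p.$$
The left side has absolute value less than $p$, so it is zero. The same expression in any one digit has absolute value less than $B$, so these all vanish too. The digit vector of $w''$ is therefore a proper convex combination of those of $w$ and $w'$. All three lie on a sphere, so $w=w'=w''$. Parallel lines that meet are equal, and (b) follows.

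\medskip\noindent{\em Expansion.}
Fix $c\ne c'$. The number of variables common to $(c,\zeta)$ and $(c',\zeta')$ is $R\cdot N(\zeta,\zeta')$, where $N=\EE_{ij}N_{ij}$, and $N_{ij}$ is the matrix $A^{|c-c'|}\otimes\mathrm{Id}$ in the coordinates $(z,x_i,x_j)$. Replacing the power of $A$ by $J$ changes $N_{ij}$ by at most $\lambda$ in norm. It gives the orthogonal projection $\Pi_{ij}$ onto the span of the orthonormal functions $\phi_\xi(z,x)=\omega_p(\xi\cdot x)$, with $\xi$ supported on $ij$.

On the functions of mean zero, $\sum\Pi_{ij}$ has the same norm as the Gram matrix of the $\phi_\xi$, indexed by the pairs $(ij,\xi)$ with $\xi\ne0$. We have $\langle\phi_\xi,\phi_{\xi'}\rangle=0$ unless $\xi-\xi'\perp\Lambda$. Given $(ij,\xi)$, exactly one $\xi'$ supported on each pair $i'j'$ satisfies this condition. If $i'j'$ is disjoint from $ij$, then $\xi'\neq\xi$, and the inner product has modulus at most $\lambda$ by \eqref{bias}. At most a fraction $4/t=\lambda$ of all pairs meet $ij$. Bounding the norm by the absolute row sums, we find that $\EE_{ij}\Pi_{ij}$ has norm at most $2\lambda$ on the functions of mean zero. So $N$, which is symmetric and fixes constants, has norm at most $3\lambda$ there.

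Now take a set of $s\le s_0:=|Z|/(2D)$ constraints, of which $s_c$ have first coordinate $c$. For $v$ in the set and $u\in U(v)$, call $(v,u)$ {\em shared} if $u$ is also in another constraint of the set. The number of shared pairs is at most
\begin{equation}\label{shared}
R\sum_{c\ne c'}\Big(\frac{s_cs_{c'}}{|Z|}+3\lambda\sqrt{s_cs_{c'}}\Big)\le R\Big(\frac{s^2}{|Z|}+3\lambda Ds\Big)\le\frac{Rs}{D}.
\end{equation}

\medskip\noindent{\em The allowed assignments.}
Choose a prime $q\ge R$ with $q^{\eta/2}>2$. Let $\mathcal C\subseteq\FF_q^R$ be a Reed--Solomon code of dimension $R/D$, which is an integer. Every nonzero word of $\mathcal C^\perp$ has weight at least $R/D+1$. Identify each $U(v)$ with $[R]$ and put $\Sigma_v=\beta_v+\mathcal C$, where the $\beta_v\in\FF_q^R$ are independent and uniform. This gives (a).

Let $H=R|V|=D|U|$ be the number of pairs $(v,u)$. There are $q^{2H/D}\le q^{\eta H/2}$ ways to choose $\sigma$ and the codewords $\alpha_v-\beta_v$. For each choice, the probability of more than $\eta H$ agreements is at most $2^Hq^{-\eta H}$. Since $2q^{-\eta/2}<1$, we can fix the $\beta_v$ so that (c) holds.

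\medskip\noindent{\em The pseudo-expectation.}
For $g=(g_v)\in(\mathcal C^\perp)^V$, let $|g|$ be the number of nonzero $g_v$, and let $\partial g=\sum g_v\in\FF_q^U$. If $|g|\le s_0$, then by \eqref{shared} at least $|g|$ of the pairs $(v,u)$ with $g_v(u)\ne0$ are not shared. Hence
\begin{equation}\label{boundary}
|g|\le s_0\quad\Longrightarrow\quad \partial g\text{ has weight at least }|g|.
\end{equation}
Call $\xi\in\FF_q^U$ {\em derivable} if $\xi=\partial g$ with $|g|\le s_0/2$. By \eqref{boundary}, this $g$ is unique. On the characters $\psi_\xi(\sigma)=\omega_q(\xi\cdot\sigma)$, define $\PE\psi_\xi=\omega_q(\sum g_v\cdot\beta_v)$ if $\xi$ is derivable, and $\PE\psi_\xi=0$ otherwise. Then $\PE1=1$, and $\PE$ is real on real functions.

Suppose $\xi,\xi'$ have weight at most $s_0/8$ and $\xi-\xi'$ is derivable. By \eqref{boundary}, the corresponding $g$ has $|g|\le s_0/4$, so two such derivations can be added. Thus having a derivable difference is an equivalence relation on these vectors, and in the class of $\xi_0$ we have $\PE\psi_{\xi-\xi'}=\PE\psi_{\xi-\xi_0}\cdot\overline{\PE\psi_{\xi'-\xi_0}}$. The matrix $(\PE\psi_{\xi-\xi'})$ is therefore block diagonal with positive semidefinite blocks, and $\PE$ has level $s_0/8\ge p^2/(16D)$. Finally, $\one[\sigma|_{U(v)}\in\Sigma_v]$ is the average over $g_v\in\mathcal C^\perp$ of the functions $\omega_q(g_v\cdot(\sigma|_{U(v)}-\beta_v))$, and $\PE$ sends each of them to $1$. This proves (d).
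\end{proof}

\subsection{Removing unmarked triangles}

The cliques of our system overlap in many unwanted triangles. We will destroy these by giving each vertex extra coordinates, indexed by the set $\mathcal T$ of $3$-element subsets of $[T]$, where $T\ge4$ is a large constant. The next lemma is what keeps the remaining triangles evenly spread.

\begin{lemma}\label{mixing}
Let $j,h$ range over a subset of $[T]$ of size at least $T-1$. Let $\Omega_j$ and $\Omega'_h$ be products of finite sets indexed by $\mathcal T$. For $j\ne h$, let $w_{jh}\ge0$ be a function on $\Omega_j\times\Omega'_h$ that depends only on the coordinates $S\supset\{j,h\}$. Suppose that $w_{jh}$ has mean $1$, and mean at most $d$ when either argument is fixed. Then for all $f_j:\Omega_j\to[-1,1]$ and $g_h:\Omega'_h\to[-1,1]$,
$$\Big|\EE_{j\ne h}\EE_{y,z}\,f_j(y)w_{jh}(y,z)g_h(z)-\big(\EE_j\EE f_j\big)\big(\EE_h\EE g_h\big)\Big|\le\frac{5d}{\sqrt{T-2}}.$$
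\end{lemma}
\begin{proof}
Let $f_{jh}$ and $g_{hj}$ be the conditional expectations of $f_j$ and $g_h$ given the coordinates $S\supset\{j,h\}$. Substituting them for $f_j$ and $g_h$ does not change the first term. In the orthogonal decomposition of $f_j$ by sets of coordinates \cite{es}, the function $f_{jh}-\EE f_j$ is the sum of the components indexed by nonempty sets of triples that all contain $\{j,h\}$. For fixed $j$, a component occurs for at most two values of $h$. So $\sum_h\mathrm{Var}f_{jh}\le2$, and
$$\EE_{h\neq j}\EE|f_{jh}-\EE f_j|\le\sqrt{2/(T-2)}.$$
The same holds for $g$. Replacing $f_{jh}$ by $\EE f_j$ and then $g_{hj}$ by $\EE g_h$ thus costs at most $2d\sqrt{2/(T-2)}$, and leaves $\EE_{j\ne h}(\EE f_j)(\EE g_h)$. Allowing $j=h$ costs at most $2/(T-1)$. Since $d\ge1$, the bound follows.
\end{proof}

Let $H$ be a loopless multigraph. We call its edges {\em labels}, and a triangle of $H$ is a set of three labels joining three vertices in pairs.

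\begin{proposition}\label{realize}
For every $d\ge1$ and $\lambda>0$ there is a constant $c$ with the following property. Suppose that some triangles of $H$ are marked, that each label is in at most $d$ of them, and that their vertex sets have a clean coloring with $K$ colors. Suppose also that at most $K$ labels join any two vertices.

Then there is a simple graph $G$ with a fiber of $W\le(2K)^c$ vertices over each vertex of $H$. It is an edge-disjoint union of bipartite graphs $G_\ell$, one between the fibers over the ends of each label $\ell$, all regular of the same positive degree. Moreover:
\begin{enumerate}
\item The labels of every triangle of $G$ form a marked triangle.
\item If $f,g$ are $[0,1]$-valued functions on the two sides of $G_\ell$, then $\EE_{PQ\in G_\ell}f(P)g(Q)\le\EE f\cdot\EE g+\lambda$.
\item Let $F$ be a triangle free set in $G$, and let $\deg_\ell(P)$ be the fraction of the edges of $G_\ell$ at $P$ that lie in $F$. If $\{\ell,\ell',\ell''\}$ is marked, then
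$$\EE_{PQ\in G_\ell}\,\one_F(PQ)\big(\deg_{\ell'}(P)+\deg_{\ell''}(Q)-1\big)_+\le\lambda,$$
where $P$ lies over the common end of $\ell$ and $\ell'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\FF$ be a field of characteristic $2$ with $4dK\le|\FF|\le8dK$, and let $\Gamma=\FF^3$. Identify the colors with elements of $\FF$, and call the other elements spare. Put $\gamma(\alpha)=(1,\alpha,\alpha^2)$ and fix $\theta\in\FF\setminus\{0,1\}$. Each marked triangle of color $\alpha$ gives the vectors $\gamma(\alpha)$, $\theta\gamma(\alpha)$ and $(1+\theta)\gamma(\alpha)$ to its labels, one to each. Let $\Gamma_\ell$ be the set of vectors given to $\ell$, filled up to size $d$ with vectors $\gamma(\alpha)$ for spare $\alpha$. We use different spare elements for parallel labels. Marked triangles with two common vertices have different colors, so parallel labels have disjoint sets $\Gamma_\ell$. We claim:
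\begin{itemize}
\item[$(*)$] For a triangle $\{\ell,\ell',\ell''\}$ of $H$, the equation $s+s'+s''=0$ has exactly one solution in $\Gamma_\ell\times\Gamma_{\ell'}\times\Gamma_{\ell''}$ if the triangle is marked, and none otherwise.
\end{itemize}
Indeed, any three distinct vectors $\gamma(\alpha)$ are independent, so in a solution $s,s',s''$ are multiples of a single $\gamma(\alpha)$. This $\alpha$ is not spare, as $3\gamma(\alpha)\ne0$. Since the coloring is clean, the three vectors come from the same marked triangle, which must be $\{\ell,\ell',\ell''\}$. Conversely, the three vectors of a marked triangle sum to zero.

Choose $T\ge4$ with $5d/\sqrt{T-2}\le\lambda/3$. Let each fiber be a copy of $[T]\times\Gamma^{\mathcal T}$, which has the required size. Join $(i,x)$ and $(j,y)$ in $G_\ell$ when
$$i\ne j\qquad\text{and}\qquad x_S+y_S\in\Gamma_\ell\ \text{ for all }S\in\mathcal T\text{ containing }\{i,j\}.$$
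These graphs are edge-disjoint and regular of the same degree. A triangle of $G$ has three distinct indices $i,j,h$, and $(*)$ applied to the coordinate $\{i,j,h\}$ gives (a). Part (b) is Lemma \ref{mixing}, with $w_{ij}$ the indicator of adjacency divided by its mean.

For (c), fix $P=(i,x)$. Its neighbors in $G_\ell$ with index $j\ne i$ form a product set $\Omega_j$, in which $y_S$ ranges over $x_S+\Gamma_\ell$ if $S\supset\{i,j\}$ and over $\Gamma$ otherwise. Define $\Omega'_h$ from $G_{\ell'}$ in the same way. For $j\ne h$, consider the event that $y\in\Omega_j$ and $z\in\Omega'_h$ are adjacent in $G_{\ell''}$. In the coordinate $S=\{i,j,h\}$, by $(*)$, it prescribes one of the $d$ values of $y_S$ and one of the $d$ values of $z_S$. In every other coordinate $S\supset\{j,h\}$, both entries range over $\Gamma$, and the condition has probability $d/|\Gamma|$ even if one entry is fixed. So the probability of the event does not depend on $P$, $j$ or $h$. Dividing its indicator by this probability gives a function $w_{jh}$ as in Lemma \ref{mixing}.

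Let $C(P,Q)$ be the set of vertices joined to $P$ in $G_{\ell'}$ and to $Q$ in $G_{\ell''}$, and let $c_0$ be its mean size over the edges $PQ$ of $G_\ell$. By the last paragraph, $c_0$ is also the mean over the edges at a fixed $P$. Let $O$ consist of a fraction $\beta$ of the neighbors of $P$ in $G_{\ell'}$. Lemma \ref{mixing}, with $g$ the indicator of $O$ and $f$ a suitable sign, gives
$$\EE_{Q:\,PQ\in G_\ell}\ \big|\,|C(P,Q)\cap O|/c_0-\beta\,\big|\le\lambda/3.$$
The same holds with the roles of $P$ and $Q$ exchanged. Let $C_P$ and $C_Q$ be the parts of $C(P,Q)$ joined in $F$ to $P$ and to $Q$. Then $|C_P|/c_0$, $|C_Q|/c_0$ and $|C(P,Q)|/c_0$ differ from $\deg_{\ell'}(P)$, $\deg_{\ell''}(Q)$ and $1$ by at most $\lambda/3$ each, in mean absolute value. If $PQ\in F$, then $C_P$ and $C_Q$ are disjoint, and (c) follows.
\end{proof}

\subsection{The integrality gap}

Our marked triangles are an adaptation of the biased long code test of Dinur, Guruswami, Khot and Regev \cite{dgkr}. For rational $0<\mu<1$, a {\em $\mu$-list} on a finite set is a finite list of subsets, with repetitions, whose uniformly random entry contains each element independently with probability $\mu$. Repeated entries are regarded as different entries. Part (a) of the next lemma is the bound on intersecting families proved in \cite{dgkr}, and part (b) is a version of the decoding argument there.

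\begin{lemma}\label{decode}
For rational $0<\mu<1/2$ and $\eps>0$ there are positive integers $s$ and $L$ such that the following hold on every finite ground set.
\begin{enumerate}
\item If any two members of a family, equal or not, have at least $s$ common elements, then at most an $\eps$ fraction of the entries of a $\mu$-list belong to the family.
\item Let $\mathcal X$ be a $2\mu$-list and let $\varphi:\mathcal X\to[0,1]$. There is a $[0,1]$-valued function $\zeta$ on the ground set, with sum at most $L$, such that for every set $J$ with $|J|<s$,
$$\EE\varphi\le\max_{X\cap J=\emptyset}\varphi(X)+\eps+\sum_{a\in J}\zeta(a).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Take $s$ from \cite{dgkr} so that (a) holds. Choose $\kappa$ with $(1-(1-2\mu)^s)^\kappa\le\eps$, and put $L=s\kappa$. For $0\le\theta\le1$ let $\mathcal X_\theta=\{X:\varphi(X)>\theta\}$. A {\em blocker} is a set of fewer than $s$ elements meeting every entry of $\mathcal X_\theta$. If $\mathcal X_\theta$ has density more than $\eps$, then blockers are nonempty, and by the choice of $\kappa$ there are no $\kappa$ disjoint ones. In this case let $Z_\theta$ be the union of a maximal collection of disjoint blockers, chosen as a function of $\mathcal X_\theta$. It has at most $L$ elements and meets every blocker. Otherwise let $Z_\theta=\emptyset$.

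Put $\zeta(a)=\int_0^1\one[a\in Z_\theta]\,d\theta$. If $\theta\ge\max_{X\cap J=\emptyset}\varphi(X)$, then $J$ is a blocker, so the density of $\mathcal X_\theta$ is at most $\eps+|J\cap Z_\theta|$. Since $\EE\varphi$ is the integral of this density over $[0,1]$, we get (b).
\end{proof}

The constant $1/2$ in Theorem \ref{lower} comes from the following variant of the degree argument for Mantel's theorem.

\begin{lemma}\label{mantel}
Let $F$ be a set of edges in a regular graph of positive degree, let $A(P)$ be the fraction of the edges at $P$ that lie in $F$, and let $B$ be any $[0,1]$-valued function on the vertices. Put
$$\delta=\EE_{(P,Q)}\,\one_F(PQ)\big(A(P)+B(Q)-1\big)_+,$$
where $(P,Q)$ is a random oriented edge. Then $\EE A+\EE B\le1+2\sqrt\delta$.
\end{lemma}
\begin{proof}
Let $c>0$. Pairing the two orientations of each edge shows that $\one_F(PQ)(A(P)-A(Q))/(A(Q)+c)$ has nonnegative mean. Therefore
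$$\EE\,\frac{A\,(A+B-1)}{A+c}=\EE_{(P,Q)}\,\one_F(PQ)\frac{A(Q)+B(Q)-1}{A(Q)+c}\le\frac\delta c.$$
Also $c(A+B-1)/(A+c)\le c$ at every vertex. Adding these gives $\EE(A+B-1)\le c+\delta/c$ for every $c>0$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $0<\eps<1/4$. It is enough to obtain $\tau\ge(\frac12-\sqrt{5\eps})m$ and $\tau_k\le(\frac14+2\eps)m$. Choose a rational $\mu$ with $\frac12-\eps\le\mu<\frac12$, and take $s$ and $L$ from Lemma \ref{decode}. Take the system of Proposition \ref{system} with $\eta=\eps/(4sL)$, and note that $2/(t-1)\le\eps$. Below, a constant is a quantity independent of $p$.

\medskip\noindent{\em The graph.}
Let $\mathcal Y_v$ be a $\mu$-list on $\Sigma_v$ and let $\mathcal X$ be a $2\mu$-list on $\FF_q$. By repeating lists, we may assume that their lengths are constants with $D|\mathcal Y_v|=r|\mathcal X|$. Define a multigraph $H$ on the sites, with two kinds of labels:
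\begin{itemize}
\item $a(v,ij,Y)$ joins $v_i$ and $v_j$, for each $v\in V$, pair $ij$, and $Y\in\mathcal Y_v$;
\item $b(u,X)$ joins the two sites under $u$, for each $u\in U$ and $X\in\mathcal X$.
\end{itemize}
Since $D|U|=R|V|$, the two kinds are equally numerous. For distinct $i,j,h$ and $u\in U_{jh}(v)$, mark the triangle
$$\{a(v,ij,Y),\ a(v,ih,Y'),\ b(u,X)\}$$
if no $\alpha\in Y\cap Y'$ has $\alpha(u)\in X$.

Each constraint gives a constant number of marked triangles, so each label is in at most a constant number $d$ of them. Number the marked triangles of each constraint, and color each one by its number and the color of its constraint. This coloring is clean by Proposition \ref{system}(b). At most one constraint of each color contains a given pair of sites, which also bounds the number of parallel labels. So Proposition \ref{realize} applies with $K=\exp(O(\sqrt{\log p}))$ and $\lambda=\eps/(d+q^{R/D})$. It gives a graph $G$ with at most $p\exp(C_1\sqrt{\log p})$ vertices, for a constant $C_1$. Given $n$, choose a prime $p$ between $\frac12n\exp(-C_1\sqrt{\log n})$ and twice this number, and add isolated vertices until there are $n$.

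\medskip\noindent{\em The value of $\tau_k$.}
For $\sigma\in\FF_q^U$, let $\chi(\sigma)$ consist of the edges with a label $a(v,ij,Y)$ such that $\sigma|_{U(v)}\in Y$, and those with a label $b(u,X)$ such that $\sigma(u)\in X$. These labels include no marked triangle, so $\chi(\sigma)$ is triangle free by Proposition \ref{realize}(a). Its size is
$$m\Big(\frac\mu2\,\EE_v\one[\sigma|_{U(v)}\in\Sigma_v]+\mu\Big).$$
By Lemma \ref{push} and Proposition \ref{system}(d), for $k\le p^2/(16DR)$ the body $\THETABODY_k(I_G)$ contains a point with coordinate sum $3\mu m/2$. Hence $\tau_k(G)\le(\frac14+2\eps)m$. For a suitable $C$, this range includes all $k\le n^2\exp(-C\sqrt{\log n})$.

\medskip\noindent{\em The value of $\tau$.}
Let $F$ be triangle free. Let $N_v$ be the set of vertices of $G$ over the sites of $v$. For $Y\in\mathcal Y_v$, the union $G_{v,Y}$ of the graphs $G_{a(v,ij,Y)}$ is a regular graph on $N_v$. For $P$ over $v_i$ and $Q$ over $v_j$, put
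\begin{align*}
A_{v,Y}(P)&=\EE_{h\ne i}\deg_{a(v,ih,Y)}(P),\\
B_v(Q)&=\EE_{h\ne j}\,\EE_{u\in U_{jh}(v)}\,\EE_{X}\deg_{b(u,X)}(Q).
\end{align*}
All the $G_\ell$ have the same size and each variable is in $D$ constraints, so $2|F|/m=\EE_{v,Y}(\EE A_{v,Y}+\EE B_v)$. By Lemma \ref{mantel} and concavity, $|F|\le(\frac12+\sqrt\delta)m$, where
$$\delta=\EE_{v,Y}\,\EE_{(P,Q)\in G_{v,Y}}\,\one_F(PQ)\big(A_{v,Y}(P)+B_v(Q)-1\big)_+.$$
It remains to show that $\delta\le5\eps$.

First we decode values for the variables. For $Q$ over one of the two sites under $u$, let $\zeta_{u,Q}$ be given by Lemma \ref{decode}(b) for $\varphi(X)=\deg_{b(u,X)}(Q)$. Let $\zeta_u$ be the average of $\zeta_{u,Q}$ over all such $Q$. For $\alpha\in\Sigma_v$ and $Q$ over $v_j$, put
$$g_{v,\alpha}(Q)=\EE_{h\ne j}\,\EE_{u\in U_{jh}(v)}\,\zeta_{u,Q}(\alpha(u))\in[0,1].$$
Its mean over $N_v$ is $\EE_{u\in U(v)}\zeta_u(\alpha(u))$. Choose a random $\sigma$ in which $\sigma(u)=a$ has probability at least $\zeta_u(a)/L$ for all $u$ and $a$. Applying Proposition \ref{system}(c) to $\sigma$ and to the assignments $\alpha_v$ maximizing this mean, we get
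\begin{equation}\label{sound}
\EE_v\max_{\alpha\in\Sigma_v}\EE g_{v,\alpha}\le L\eta.
\end{equation}

Next we decode assignments for the constraints. Given $v$ and $P\in N_v$, call $Y\in\mathcal Y_v$ {\em exceptional} if there is no $Y'\in\mathcal Y_v$ with
$$|Y\cap Y'|<s\qquad\text{and}\qquad A_{v,Y'}(P)\ge A_{v,Y}(P).$$
Any two exceptional entries, equal or not, have at least $s$ common elements. So by Lemma \ref{decode}(a) they contribute at most $\eps$ to $\delta$. For every other $Y$, fix such a $Y'$, and for exceptional $Y$ put $Y'=\emptyset$. Note that $Y'$ depends on $v$, $P$ and $Y$, but not on $Q$.

Let $(P,Q)$ be an oriented edge of $G_{v,Y}$ over $(v_i,v_j)$, with $Y$ not exceptional. For $h\ne j$ and $u\in U_{jh}(v)$, let $X_u$ maximize $\deg_{b(u,X)}(Q)$ among the entries disjoint from $\{\alpha(u):\alpha\in Y\cap Y'\}$. By the choice of $Y'$ and Lemma \ref{decode}(b),
\begin{align*}
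A_{v,Y}(P)&\le\EE_{h\ne i}\deg_{a(v,ih,Y')}(P),\\
B_v(Q)&\le\EE_{h\ne j}\,\EE_{u\in U_{jh}(v)}\deg_{b(u,X_u)}(Q)+\eps+\sum_{\alpha\in Y\cap Y'}g_{v,\alpha}(Q).
\end{align*}
Restricting both averages to $h\notin\{i,j\}$ lowers their sum by at most $2/(t-1)\le\eps$. For these $h$, the labels $a(v,ih,Y')$ and $b(u,X_u)$ form a marked triangle with $\ell=a(v,ij,Y)$. Thus $(A_{v,Y}(P)+B_v(Q)-1)_+$ is at most
\begin{equation}\label{three}
2\eps+\sum_{\{\ell,\ell',\ell''\}}\big(\deg_{\ell'}(P)+\deg_{\ell''}(Q)-1\big)_++\sum_{\alpha\in Y\cap Y'}g_{v,\alpha}(Q),
\end{equation}
where the first sum is over all marked triangles containing $\ell$, with $\ell'$ the other label at $v_i$.

After multiplication by $\one_F(PQ)$, the first sum in \eqref{three} has mean at most $d\lambda$, by Proposition \ref{realize}(c). For the second, fix $v,Y,i,j$ and apply Proposition \ref{realize}(b) once for each $\alpha$. The mean is at most
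$$q^{R/D}\lambda+\sum_{\alpha\in\Sigma_v}\ \Pr_{P\text{ over }v_i}[\alpha\in Y\cap Y']\cdot\EE_{Q\text{ over }v_j}\,g_{v,\alpha}(Q).$$
The probabilities sum to at most $s$, and the last factor has average at most $2\,\EE g_{v,\alpha}$ over $j\ne i$. So by \eqref{sound}, the second sum has overall mean at most $q^{R/D}\lambda+2sL\eta$. Altogether,
$$\delta\le3\eps+(d+q^{R/D})\lambda+2sL\eta\le5\eps.\qedhere$$
\end{proof}

\section{An upper bound on approximate convergence}

The factor $\exp(-C\sqrt{\log n})$ entered Theorem \ref{lower} through the number of colors. We now show that it cannot be replaced by a constant. Let $\rho(\delta)$ be the supremum of $\tau(G)/n^2$ over all $n$ and all $n$-vertex graphs with at most $\delta n^3$ triangles. The triangle removal lemma \cite{rs} says that $\rho(\delta)\to0$ as $\delta\to0$, and Fox \cite{fox} proved that $\rho(\delta)\le\exp(-\Omega(\log^*(1/\delta)))$. Put
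$$\rho_n=\rho(n^{-1/8})+n^{-1/8}.$$

\begin{theorem}\label{upper}
For every graph $G$ on $n$ vertices and every $k\ge1$,
$$\tau_k(G)\ge\Big(1-\frac{4\rho_nn^2}{k}\Big)\tau(G).$$
\end{theorem}

We treat small and large values of $\tau$ separately.

\begin{lemma}\label{tree}
If $k>3\tau(G)$, then $\tau_k(G)=\tau(G)$.
\end{lemma}
\begin{proof}
Inspect an unknown triangle free set as follows. As long as fewer than $\tau$ edges have been found absent, some triangle of $G$ contains none of them. Query its three edges, at least one of which is absent. This is a decision tree of depth at most $3\tau$. For a leaf $l$, let $f_l$ be its indicator polynomial and let $C_l$ be a set of $\tau$ edges found absent there. On $T_G$ we have
$$\sum_e(1-x_e)-\tau=\sum_l\sum_{e\notin C_l}\big(f_l\cdot(1-x_e)\big)^2,$$
so the left side is $(3\tau+1)$-sos.
\end{proof}

For large $\tau$ an additive error suffices. Alon, Shapira and Sudakov \cite{ass} showed by the regularity method that $\tau$ can be efficiently approximated within $\eps n^2$. We obtain a bound in terms of $\rho$ from the conditioning method of Barak, Raghavendra and Steurer \cite{brs}. We apply it to {\em stars}, the star of a vertex being the set of all edges at it.

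\begin{lemma}\label{round}
If $r\ge1$ is an integer and $k\ge(r+2)n$, then
$$\tau(G)\le\tau_k(G)+\big(\rho(r^{-1/4})+r^{-1/4}\big)n^2.$$
\end{lemma}
\begin{proof}
Apply Lemma \ref{local} to a point attaining $\tau_k(G)$. On any $r+2$ stars we get a joint distribution of edge indicators $X_{uv}$, where $X_{uv}=0$ if $uv$ is not an edge. Choose vertices $u,v,w_1,\ldots,w_r$ independently and uniformly. Let $p^j_{uv}$ be the conditional mean of $X_{uv}$ given the values on the stars of $w_1,\ldots,w_j$. By consistency, it does not depend on which further stars are included. For fixed vertices this is a martingale in $[0,1]$, so $\sum_{j<r}\EE(p^{j+1}_{uv}-p^j_{uv})^2\le1$. Fix $j<r$ with $\EE|p^{j+1}_{uv}-p^j_{uv}|\le r^{-1/2}$.

Sample $w_1,\ldots,w_j$ and the values on their stars. Write $\EE'$ for expectation given these, put $p_{uv}=p^j_{uv}$, and let
$$\Delta(u,v;w)=\EE'\,\big|\,\EE'[X_{uv}\mid\text{star of }w]-p_{uv}\big|.$$
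The mean of $\Delta$ over the sample and over $u,v,w$ is at most $r^{-1/2}$. If $g$ is a $[0,1]$-valued function of the star of $w$, then $|\EE'[X_{uv}g]-p_{uv}\EE'g|\le\Delta(u,v;w)$. Using this twice, together with $X_{uv}X_{uw}X_{vw}=0$, gives
\begin{align*}
p_{uv}p_{uw}p_{vw}&\le p_{uv}\EE'[X_{uw}X_{vw}]+\Delta(u,w;v)\\
&\le\Delta(u,v;w)+\Delta(u,w;v).
\end{align*}

Now form $G'$ by keeping each edge $uv$ independently with probability $p_{uv}$. The expected number of deleted edges is $\tau_k(G)$, and the expected number of triangles in $G'$ is at most $r^{-1/2}n^3$. So $G'$ has more than $r^{-1/4}n^3$ triangles with probability at most $r^{-1/4}$, and $\EE\tau(G')\le(\rho(r^{-1/4})+r^{-1/4})n^2$. The deleted edges and a triangle cover of $G'$ together form a triangle cover of $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume that $k>4\rho_nn^2$, as $\tau_k\ge0$, and that $k\le3\tau$, by Lemma \ref{tree}. With $r=\lceil\sqrt n\,\rceil$ we have $k\ge4n^{15/8}\ge(r+2)n$. Lemma \ref{round} then gives $\tau-\tau_k\le\rho_nn^2\le3\rho_nn^2\tau/k$.
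\end{proof}

Together the two theorems answer the question of the introduction.

\begin{corollary}\label{answer}
For fixed $1<\gamma<2$,
$$n^2\exp\big(-O(\sqrt{\log n})\big)\le k_\gamma(n)\le O(\rho_nn^2)=o(n^2).$$
For fixed $1<\gamma<3/2$, the same bounds hold for the least $k$ such that $m-\tau_k(G)\le\gamma(m-\tau(G))$ for all graphs on $n$ vertices.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{lower} with $\eps$ small, and the first upper bound from Theorem \ref{upper}. For the second, $\tau_k\ge(1-\eps)\tau$ implies $m-\tau_k\le(1+\eps)(m-\tau)$, because $\tau\le m-\tau$.
\end{proof}

\section{Related problems}

\subsection{The removal lemma}
Corollary \ref{answer} does not give the exact order of $k_\gamma(n)$, and the remaining gap is tied to the one in the triangle removal lemma. The construction of Ruzsa and Szemer\'edi gives $\rho(\delta)\ge\exp(-O(\sqrt{\log(1/\delta)}))$. If this is sharp up to the constant in the exponent, then $k_\gamma(n)=n^2\exp(-\Theta(\sqrt{\log n}))$. Conversely, by Theorem \ref{upper}, extending Theorem \ref{lower} to $n^2\exp(-o(\sqrt{\log n}))$ steps would give a lower bound on $\rho$ stronger than any bound of that form.

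\subsection{Weights and larger cliques}
The map $\chi$ in the proof of Theorem \ref{lower} can be regarded as taking values in $T_{K_n}$. So for fixed $\gamma<3/2$, the body $\THETABODY_k(I_{K_n})$ is not contained in $\gamma P_3(K_n)$ for $k\le n^2\exp(-C\sqrt{\log n})$, where $C$ depends on $\gamma$. Theorem \ref{upper}, on the other hand, is proved only for unit weights, and we do not know the best dilation factor that can be reached in $o(n^2)$ steps. Finally, the $K_i$-cover problem has up to $\binom n{i-1}$ variables. It would be interesting to know whether, for $i\ge4$, its theta bodies keep the full integrality gap of the linear relaxation for $n^{i-1-o(1)}$ steps.

\end{document}
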